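# A short proof of uniform convergence rates for robust equivariant functional regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the uniform convergence rates of Boente and Vahnovan (2015) for kernel M-estimators with functional covariates and unknown scale from one application of Bernstein's inequality and a sign argument. Under their small ball, entropy, smoothness and scale conditions, nothing more is needed if the kernel vanishes at 1 and the score function has a positive derivative. In the remaining cases we require that thin shells have small probability and that the mean slope of the score is positive. Counterexamples show that neither requirement can be omitted.

*MSC:* 62G35, 62G08

*Keywords:* Bracketing; Functional covariates; Local M-estimators; Uniform rates

## 1. Introduction

Kernel regression with a functional covariate averages the responses whose covariates are close to a given curve; see Ferraty and Vieu (2006). Ferraty et al. (2010) expressed its uniform rate through small ball probabilities and metric entropy. Since an average is easily spoiled by outliers, Azzedine et al. (2008) replaced it by an M-estimator with known scale. Boente and Vahnovan (2015), cited below as BV, allowed the scale to be estimated. Their main result, given under two sets of hypotheses in their Theorems 4.4 and 4.6, is an almost complete uniform rate over compact sets. Later work treats partially linear models (Boente and Vahnovan, 2017) and dependent data (Mebsout et al., 2020; for local linear smoothers, Matsuoka and Torrent, 2026).

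BV follow two routes, one through the estimating equation and one through the conditional distribution function. Their argument uses three exponential inequalities, separate results for the denominator and the bias and, on the first route, a covering of the range of the scale. This description refers to the printed article. Its rate proofs are in an online supplement that we have not consulted.

In this note one estimate serves all six theorems of BV. We compare the conditional empirical distribution with a local mixture of the true conditional distributions, discretizing the response at the quantiles of its *marginal* law. This comparison needs no regularity of the conditional distributions. It contains the denominator as the case $y=\infty$, and it controls the estimating equation at all locations and scales at once. The rate then follows from the sign of that equation at two points, without first proving consistency. The bandwidth restrictions (8)–(10) of BV are not needed, and the smoothness exponent of the scale function disappears from the rate.

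The ingredients are classical. The discretization is the bracketing proof of the Glivenko–Cantelli theorem (van der Vaart, 1998, Chapter 19), and the sign argument goes back to Huber (1964). For Euclidean covariates, Härdle et al. (1988) and Boente and Fraiman (1991) studied M-smoothers through the conditional distribution function. Centring at a smoothed distribution is also standard there; see Einmahl and Mason (2005). Our contribution is to arrange these ideas into a short proof for the functional setting.

The statements of BV need a correction in two cases that their wording admits: kernels that jump at 1, and strictly increasing scores whose derivative vanishes on the support of the errors. We add a condition for each case and show that the statements are false without it. Both conditions hold automatically if $K(1)=0$ and $\psi'>0$.

Sections 2 and 3 fix the notation and define the estimators. Section 4 states the results and discusses the assumptions. The proofs are in Appendix A and use no result of BV.

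## 2. Basic definitions and notation

Let $(Y_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,X)$, where $Y$ is real and $X$ takes values in a semi-metric space $(\mathcal H,d)$. Fix a regular version $F_x(y)=\mathbb P(Y\le y\mid X=x)$ of the conditional distribution, and let $m(x)$ be its median. A particular case is the regression model of BV,

$$Y=g(X)+\sigma(X)u,\qquad u\text{ symmetric about }0\text{ and independent of }X, \tag{1}$$

in which $F_x$ is the distribution of $g(x)+\sigma(x)u$.

Given a kernel $K$ and a bandwidth $h=h_n$, put

$$K_i(x)=K\Big(\frac{d(x,X_i)}h\Big),\qquad w_i(x)=\frac{K_i(x)}{\sum_jK_j(x)},\qquad \widehat F_x(y)=\sum_{i=1}^nw_i(x)\,\mathbb I\{Y_i\le y\}.$$

Let $\widehat m(x)$ be the median of $\widehat F_x$. If the denominator vanishes, the estimators may be defined arbitrarily.

We write $Z_n=O_{a.co.}(r_n)$ if $\sum_n\mathbb P(|Z_n|>Cr_n)<\infty$ for some $C$, using outer probability if necessary. The letters $c,C$ denote positive constants that do not depend on $n$.

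## 3. The robust equivariant estimators

For a score function $\psi$, a location $a\in\mathbb R$ and a scale $s>0$, let

$$\lambda(x,a,s)=\int\psi\Big(\frac{y-a}s\Big)dF_x(y),\qquad \widehat\lambda(x,a,s)=\int\psi\Big(\frac{y-a}s\Big)d\widehat F_x(y).$$

Under A4 below, both functions are continuous and strictly decreasing in $a$, and each has exactly one zero. Given a scale estimator $\widehat s(x)$, the regression estimator $\widehat g(x)$ is the zero of $\widehat\lambda(x,\cdot,\widehat s(x))$.

The target $g$ satisfies

$$\lambda(x,g(x),s)=0\quad\text{for all }s>0. \tag{2}$$

For odd $\psi$, this holds whenever $F_x$ is symmetric about $g(x)$, in particular under (1). Thus $g$ is the conditional M-location functional for any choice of conditional scale.

## 4. Main results

Fix a compact set $S\subset\mathcal H$. Let $\epsilon_n=\log n/n$, and let $N_n$ be the least number of open balls of radius $\epsilon_n$ that cover $S$. Assumptions A1–A10 are those of BV, with the same numbering, except that we omit the lower bound in their A3(b) and keep only the weaker form of their A9.

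**A1.** There is a positive function $\phi$ with $\phi(0+)=0$ such that $c\phi(r)\le\mathbb P(d(x,X)\le r)\le C\phi(r)$ for $x\in S$ and $r>0$.

**A2.** $K$ is a probability density supported on $[0,1]$ and Lipschitz on that interval. Either (a) $K(1)=0$ and $K$ is differentiable with $\sup_{[0,1]}K'<0$, or (b) $\inf_{[0,1]}K>0$.

**A3.** (a) $\phi$ is differentiable and $\phi'\le C$ near $0$. If $K(1)=0$, then also $\int_0^r\phi\ge c\,r\phi(r)$ for small $r$. (b) $\log N_n<n\phi(h)/\log n$ for large $n$.

**A4.** $\psi$ is odd, strictly increasing and of class $C^1$, and $\psi(t)$, $\psi'(t)$ and $t\psi'(t)$ are bounded.

**A5.** $h\to0$ and $n\phi(h)/\log n\to\infty$.

**A6.** For $x\in S$, the point $g(x)$ is a centre of symmetry of $F_x$.

**A7.** (a) For each $y$, the map $x\mapsto F_x(y)$ on $\mathcal H$ is continuous at every point of $S$. (b) The family $\{F_x:x\in S\}$ is uniformly equicontinuous.

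**A8.** For $x\in S$, the median of $F_x$ is unique.

**A9.** $\sum_nn^{1/2}N_n^{1-\beta}<\infty$ for some $\beta>1$.

**A10.** For some $\eta_1>0$, $\|F_x-F_v\|_\infty\le Cd(x,v)^{\eta_1}$ for $x,v$ in a neighbourhood of $S$.

Define

$$\theta_n^2=\frac{\log N_n}{n\phi(h)},\qquad \kappa_n=\frac{K(1)}{\phi(h)}\,\sup_{x\in S}\mathbb P\big(|d(x,X)-h|\le2\epsilon_n\big).$$

The two added conditions are the following.

**A11.** $\kappa_n\to0$.

**A12.** $\int\psi'\big((y-g(x))/s\big)\,dF_x(y)>0$ for $x\in S$ and $s>0$.

If $K(1)=0$, then $\kappa_n=0$. If $\psi'>0$, then A12 holds.

### 4.1. Uniform strong convergence results

The first statement corresponds to Theorems 4.1–4.3 of BV.

**Theorem 4.1.** *Assume A1–A3, A5 and A11.*

*(a) Suppose that A4 holds, that (2) holds on $S$, and that each $\lambda(\cdot,a,s)$ is continuous at every point of $S$. The last two conditions follow from A6 and A7. Suppose also that, almost surely, there are $0<A<B$ such that $A\le\widehat s\le B$ on $S$ for all large $n$. Then $\sup_{x\in S}|\widehat g(x)-g(x)|\to0$ almost surely.*

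*(b) Under A7, $\sup_{x\in S}\|\widehat F_x-F_x\|_\infty\to0$ almost surely.*

*(c) Under A7 and A8, $\sup_{x\in S}|\widehat m(x)-m(x)|\to0$ almost surely.*

### 4.2. Uniform strong convergence rates

The next theorem is the main result. Its two cases correspond to Theorems 4.4 and 4.6 of BV.

**Theorem 4.2.** *Assume A1–A5, A9, A11 and A12, and suppose that for some constants $0<A<B$*

$$\sum_n\mathbb P\big(\widehat s(x)\notin[A,B]\text{ for some }x\in S\big)<\infty. \tag{3}$$

*Suppose further that either*

*(a) model (1) holds, $g$ is Lipschitz of order $\eta>0$ and $\sigma$ is continuous; or*

*(b) A6 and A10 hold, and $\eta=\eta_1$.*

*Then*

$$\sup_{x\in S}|\widehat g(x)-g(x)|=O_{a.co.}(h^\eta+\theta_n+\kappa_n).$$

*In particular, the rate is $h^\eta+\theta_n$ if $K(1)=0$ or, more generally, if $\kappa_n=O(h^\eta+\theta_n)$.*

In case (a), BV assume that $\sigma$ is Lipschitz of some order $\eta_\sigma$ and obtain the exponent $\min(\eta,\eta_\sigma)$. The counterpart of their Theorem 4.5 is as follows.

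**Theorem 4.3.** *Under A1–A3, A5 and A9–A11,*

$$\sup_{x\in S}\|\widehat F_x-F_x\|_\infty=O_{a.co.}(h^{\eta_1}+\theta_n+\kappa_n).$$

**Remark 4.1.** BV assume that, with probability one, $A<\widehat s<B$ on $S$ for $n\ge n_0$. For nonrandom $A,B,n_0$ this implies (3). If these quantities may depend on the outcome, our proof gives the same rate almost surely, and Example (iii) below shows that an almost complete rate can then fail. Under A7, the local median absolute deviation satisfies (3); see Remark A.1.

### 4.3. General comments on the assumptions

Nothing in this subsection is used in the proofs.

Under A4 the set $\{\psi'>0\}$ is open and dense. Hence A12 holds for every admissible score as soon as the support of each $F_x$ contains an interval.

For kernels with $K(1)>0$, suppose that the variables $d(x,X)$, $x\in S$, have densities with a common bound near $0$. Then $\kappa_n\le C\epsilon_n/\phi(h)$, which is $O(\theta_n^2)$ under A9, so the rate of BV is recovered. This covers Euclidean covariates and projection semi-metrics with bounded densities.

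For a Gaussian covariate in a separable Banach space, $p(r)=\mathbb P(\|X-x\|\le r)$ is log-concave, because Gaussian measures are log-concave (Borell, 1974). For $\delta\le h/4$ this gives

$$p(h+\delta)-p(h-\delta)\le p(h+\delta)\log\frac{p(h+\delta)}{p(h-\delta)}\le\frac{8\delta}h\,p(h+\delta)\,|\log p(h/2)|.$$

In the Gaussian examples of BV, both $1/h$ and $|\log\phi(h/2)|$ are bounded by powers of $\log n$. Then $n\kappa_n$ is bounded by a power of $\log n$, and again $\kappa_n=O(\theta_n)$.

The following examples show why the statements of BV cannot be proved under their widest reading.

**(i) A11 cannot be omitted.** Let $\mathcal H=C[0,1]$ with the supremum norm. Put $x_p(t)=|t-p|$ and $S=\{x_p:0\le p\le1\}$, an isometric copy of $[0,1]$. Take independent variables $Y,V,R,\xi_1,\xi_2,\dots$, where $Y$ is standard normal, $V$ is uniform on $[0,1]$, $\mathbb P(R=2^{-j})=2^{-j}$ for $j\ge1$, and the $\xi_k$ are Bernoulli$(1/2)$. Set

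$$Z=\{0\}\cup\{1/k:\xi_k=1\},\qquad X(t)=\max\big\{|t-V|,\ R+\min(R,\operatorname{dist}(t,Z))\big\}.$$

We have $|X(t)-X(p)|\le|t-p|\le X(t)+X(p)$. As in the Kuratowski–Katětov embedding, this gives $\|X-x_p\|_\infty=X(p)$. Since $X(p)$ lies between $\max(|p-V|,R)$ and $\max(|p-V|,2R)$, A1 holds with $\phi(r)=r^2/(1+r^2)$.

Choose $K=\mathbb I_{[0,1]}$, $\psi=\arctan$ and $\widehat s=1$, and let $h$ be a power of $1/2$ of order $n^{-1/4}$. As $\log N_n\sim\log n$, all the assumptions of BV hold, with $g=0$.

Fix a large $n$. Almost surely, infinitely many $k$ satisfy $\xi_{i,k}=\mathbb I\{Y_i>0\}$ for every $i\le n$. For a sufficiently large such $k$, $K_i(x_{1/k})$ is the indicator of

$$E_i=\{V_i<h\}\cap\big(\{R_i<h\}\cup\{R_i=h,\ Y_i>0\}\big).$$

Since $\mathbb P(R<h)=\mathbb P(R=h)=h$, Chebyshev's inequality yields

$$\frac1{nh^2}\sum_i\mathbb I_{E_i}\psi(Y_i-a)\longrightarrow\mathbb E\big[\psi(Y-a)(1+\mathbb I\{Y>0\})\big]$$

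in probability. The limit is positive for some $a>0$. Thus $\mathbb P(\sup_S\widehat g>a)\to1$, and even uniform consistency fails.

**(ii) A12 cannot be omitted.** Let $X$ be uniform on $S=[0,1]$, and take $K(t)=2(1-t)$, $h=n^{-1/3}$ and $\widehat s=1$. Let $Y$ be independent of $X$, with the Cantor distribution on the middle-thirds set $\mathcal C\subset[-1/2,1/2]$. Put

$$\psi(t)=\int_0^te^{-r^2}\operatorname{dist}(r,\mathcal C)\,dr.$$

The hypotheses of Theorems 4.4 and 4.6 of BV hold, with $g=0$ and all exponents equal to 1. However, $|\psi(Y_i-a)-\psi(Y_i)|\le a^2/2$, so

$$\widehat g(1/2)^2\ge2\Big|\sum_iw_i(1/2)\psi(Y_i)\Big|.$$

The sum, multiplied by $\sqrt{nh}$, has a nondegenerate normal limit. Hence $|\widehat g(1/2)|$ is of order at least $n^{-1/6}$ in probability, whereas $h+\theta_n=O(n^{-1/3}\sqrt{\log n})$.

**(iii) A random $n_0$ does not give an almost complete rate.** Keep the design, kernel and bandwidth of (ii), but take $Y$ standard Cauchy and $\psi=\arctan$. Let $\widehat s=1$ unless $X_1<1/n$. In that case, choose $\widehat s$ so large that $\widehat g(1/2)$ is within 1 of $\sum_iw_i(1/2)Y_i$, which is standard Cauchy given the covariates. Almost surely $\widehat s=1$ for large $n$, yet $\mathbb P(|\widehat g(1/2)|>1)\ge c/n$.

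## Appendix A

Throughout, $n$ is large. Define

$$\tau_n^2=\frac{\log(nN_n)}{n\phi(h)},\qquad \overline F_x(y)=\frac{\mathbb E[K_1(x)\,\mathbb I\{Y_1\le y\}]}{\mathbb EK_1(x)}=\frac{\mathbb E[K_1(x)F_{X_1}(y)]}{\mathbb EK_1(x)}.$$

Thus $\overline F_x$ is a mixture of the distributions $F_v$ with $d(v,x)\le h$. By A3(b) and A5, $\tau_n\to0$. Under A9 we have $n^{1/2}\le N_n^{\beta-1}$ eventually, and so $\tau_n=O(\theta_n)$.

We use Bernstein's inequality in the following form. If $\overline Z$ is the mean of $n$ independent copies of $Z\in[0,M]$, then for $t>0$

$$\mathbb P(|\overline Z-\mathbb EZ|>t)\le2\exp\Big(-\frac{nt^2}{2\mathbb EZ^2+2Mt/3}\Big).$$

**Lemma A.1.** *Assume A1–A3, A5 and A11. There are events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le4/n^2$ on which $\sum_iK_i(x)>0$ for all $x\in S$ and*

$$\sup_{x\in S}\|\widehat F_x-\overline F_x\|_\infty\le C(\tau_n+\kappa_n).$$

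**Proof.** Write $P$ for expectation, $P_n$ for the sample mean, and

$$f_{x,y}=K(d(x,X)/h)\,\mathbb I\{Y\le y\}.$$

First, $c\phi(h)\le Pf_{x,\infty}\le C\phi(h)$ on $S$. This is immediate from A1, except for the lower bound under A2(a). In that case $K(t)\ge c(1-t)$, and, as in Ferraty and Vieu (2006, Lemma 4.4), A1 and A3(a) give

$$Pf_{x,\infty}\ge\frac ch\int_0^h\mathbb P(d(x,X)\le r)\,dr\ge c\phi(h).$$

Choose $N_n$ points $z\in S$ such that every $x\in S$ is within $2\epsilon_n$ of one of them. Let $y_j=\inf\{y:\mathbb P(Y\le y)\ge j/n\}$ for $0<j<n$, and set $y_0=-\infty$, $y_n=\infty$. Then $\mathbb P(y_j<Y<y_{j+1})\le1/n$ for $0\le j<n$.

The function $K-K(1)\mathbb I_{[0,1]}$ is Lipschitz on $[0,\infty)$, say with constant $L$. So if $d(x,z)\le2\epsilon_n$ and $y_j\le y<y_{j+1}$, then $|f_{x,y}-f_{z,y_j}|\le e_{z,j}$, where

$$e_{z,j}=\frac{2L\epsilon_n}h\,\mathbb I\{d(z,X)\le h+2\epsilon_n\}+K(1)\,\mathbb I\{|d(z,X)-h|\le2\epsilon_n\}+\|K\|_\infty\mathbb I\{y_j<Y<y_{j+1}\}.$$

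Consequently,

$$|(P_n-P)f_{x,y}|\le|(P_n-P)f_{z,y_j}|+|(P_n-P)e_{z,j}|+2Pe_{z,j}. \tag{A.1}$$

By definition, $1/n\le\epsilon_n\le\phi(h)\tau_n^2$. By A3(a), $\phi(h)\le Ch$ and $\phi(h+2\epsilon_n)\le\phi(h)+C\epsilon_n\le2\phi(h)$. Hence $\epsilon_n/h\le C\tau_n^2$ and

$$Pe_{z,j}\le C\phi(h)(\tau_n^2+\kappa_n). \tag{A.2}$$

There is therefore a constant $M$ such that each of the $2nN_n$ variables $Z=f_{z,y_j}$ or $Z=e_{z,j}$ satisfies $0\le Z\le M$ and $PZ\le M\phi(h)$. In particular $PZ^2\le M^2\phi(h)$, and Bernstein's inequality gives

$$\mathbb P\big(|(P_n-P)Z|>3M\phi(h)\tau_n\big)\le2\exp\Big(-\frac{9n\phi(h)\tau_n^2}{2+2\tau_n}\Big)\le\frac2{(nN_n)^3}.$$

Let $\Omega_n$ be the event that none of these deviations occurs, so that $\mathbb P(\Omega_n^c)\le4/n^2$. On $\Omega_n$, (A.1) and (A.2) yield

$$|(P_n-P)f_{x,y}|\le C\phi(h)(\tau_n+\kappa_n)$$

for all $x\in S$ and $y\in\mathbb R$, and, letting $y\to\infty$, also for $y=\infty$. Since $Pf_{x,\infty}\ge c\phi(h)$, it follows that $P_nf_{x,\infty}>0$. The identity

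$$\widehat F_x(y)-\overline F_x(y)=\frac{(P_n-P)f_{x,y}-\widehat F_x(y)\,(P_n-P)f_{x,\infty}}{Pf_{x,\infty}}$$

completes the proof. □

The rest of the argument is deterministic. Under A4, integration by parts shows that any distribution functions $F,G$ satisfy

$$\Big|\int\psi\Big(\frac{y-a}s\Big)d(F-G)(y)\Big|=\Big|\int(F-G)(a+st)\,\psi'(t)\,dt\Big|\le2\|\psi\|_\infty\|F-G\|_\infty. \tag{A.3}$$

Apply this to $\widehat F_x$ and the mixture $\overline F_x$. On $\Omega_n$, for all $x\in S$, $a\in\mathbb R$, $s>0$ and either choice of sign,

$$\pm\widehat\lambda(x,a,s)\le\sup_{v:\,d(v,x)\le h}\big(\pm\lambda(v,a,s)\big)+C(\tau_n+\kappa_n). \tag{A.4}$$

We also note that if decreasing functions converge pointwise to a strictly decreasing function with zero $a_0$, then their zeros converge to $a_0$. To see this, look at their signs at $a_0\pm t$.

**Proof of Theorem 4.1.** By the Borel–Cantelli lemma, we may fix an outcome that lies in $\Omega_n$ for all large $n$ and, in (a), satisfies the scale bounds. By compactness, it suffices to show that the error at $x_n\in S$ tends to zero along any subsequence on which $x_n\to x\in S$ and, in (a), $s_n=\widehat s(x_n)\to s\in(0,\infty)$.

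(a) As $t\psi'(t)$ is bounded, $|\partial\lambda/\partial s|\le C/s$. Hence $\lambda(\cdot,a,\cdot)$ is jointly continuous at $(x,s)$. Together with (A.4), this shows that both $\widehat\lambda(x_n,a,s_n)$ and $\lambda(x_n,a,s_n)$ tend to $\lambda(x,a,s)$ for every $a$. Their zeros $\widehat g(x_n)$ and $g(x_n)$ therefore both tend to $g(x)$. Finally, A6 implies (2), and A7(a) implies weak continuity of $v\mapsto F_v$ at points of $S$, hence the required continuity of $\lambda$.

(b) By A7(a), both $\overline F_{x_n}$ and $F_{x_n}$ converge pointwise to $F_x$. The limit is continuous, so the convergence is uniform by Pólya's theorem. Thus $\sup_{x\in S}\|\overline F_x-F_x\|_\infty\to0$, and Lemma A.1 applies.

(c) By A8, $F_x(m(x)-t)<1/2<F_x(m(x)+t)$ for $t>0$. Since $\widehat F_{x_n}$ and $F_{x_n}$ converge to $F_x$, both their medians converge to $m(x)$. □

**Proof of Theorem 4.2.** In both cases, $F_v\to F_x$ weakly as $v\to x\in S$. In case (b), it follows that $\lambda(v,\cdot,1)\to\lambda(x,\cdot,1)$ pointwise, so the restriction of $g$ to $S$ is continuous.

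We claim that there is $\gamma>0$ such that

$$-\frac{\partial\lambda}{\partial a}(v,a,s)=\frac1s\int\psi'\Big(\frac{y-a}s\Big)dF_v(y)\ge\gamma \tag{A.5}$$

whenever $|a-g(v)|\le\gamma$ and $s\in[A,B]$, where $d(v,S)\le\gamma$ in case (a) and $v\in S$ in case (b). Otherwise compactness gives $v_k\to x\in S$, $a_k\to g(x)$ and $s_k\to s\in[A,B]$ along which the integral tends to $0$. But $\psi'$ is bounded and continuous, so weak convergence makes the limit equal to $\int\psi'((y-g(x))/s)\,dF_x(y)$. This contradicts A12.

By (2) and (A.5), for the same $v$ and $s$,

$$\pm\lambda(v,g(v)\pm t,s)\le-\gamma t,\qquad0\le t\le\gamma. \tag{A.6}$$

Now let $x\in S$, $d(v,x)\le h$ and $s\in[A,B]$. In case (a), $\lambda(v,g(x)\pm t,s)$ is within $Ch^\eta$ of $\lambda(v,g(v)\pm t,s)$, because $|\partial\lambda/\partial a|\le\|\psi'\|_\infty/A$. In case (b), it is within $Ch^\eta$ of $\lambda(x,g(x)\pm t,s)$, by A10 and (A.3). In either case, (A.4) and (A.6) show that, on $\Omega_n$,

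$$\pm\widehat\lambda(x,g(x)\pm t,s)\le-\gamma t+C_1(h^\eta+\tau_n+\kappa_n)$$

for all $x\in S$, $s\in[A,B]$ and $0\le t\le\gamma$, with a constant $C_1$.

The right side is negative at $t_n=2C_1(h^\eta+\tau_n+\kappa_n)/\gamma$, and $t_n\le\gamma$ for large $n$. So, on $\Omega_n$, the zero of $\widehat\lambda(x,\cdot,s)$ lies between $g(x)-t_n$ and $g(x)+t_n$, simultaneously for all $x\in S$ and $s\in[A,B]$. Therefore

$$\mathbb P\Big(\sup_{x\in S}|\widehat g(x)-g(x)|>t_n\Big)\le\frac4{n^2}+\mathbb P\big(\widehat s(x)\notin[A,B]\text{ for some }x\in S\big).$$

This is summable by (3), and $\tau_n=O(\theta_n)$. □

The events $\Omega_n$ do not depend on $A$ and $B$, so the same argument proves the almost sure statement in Remark 4.1.

**Proof of Theorem 4.3.** By A10, the mixture $\overline F_x$ satisfies $\|\overline F_x-F_x\|_\infty\le Ch^{\eta_1}$ on $S$. Combine this with Lemma A.1 and $\tau_n=O(\theta_n)$. □

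**Remark A.1.** Under the hypotheses of Theorem 4.1(b), the median absolute deviation of $\widehat F_x$ satisfies (3). Indeed, by A7(a) and Dini's theorem, there is $b$ such that every $F_x$, $x\in S$, gives mass above $0.9$ to $(-b,b]$. By A7(b), there is $\delta>0$ such that each gives mass below $0.1$ to every interval of length $2\delta$. By the proof of Theorem 4.1(b), $\sup_{x\in S}\|\widehat F_x-F_x\|_\infty<0.1$ on $\Omega_n$ for large $n$. The corresponding masses under $\widehat F_x$ are then above $0.7$ and below $0.3$. Hence $|\widehat m(x)|\le b$, and the median absolute deviation lies in $[\delta,2b]$ before normalization.
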